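# A Dichotomy in Learning Polynomials of Unrestricted Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial fitting is the standard example of a problem in which model complexity must be restrained. We ask how many samples are needed to predict nearly as well as the best polynomial of any order. We use absolute error, one real input, labels in $[-1,1]$, and a known input distribution with no atoms and with all moments finite. Exactly two things can happen. If the polynomials are dense in $L_1$ of the input distribution, no amount of data improves on the zero polynomial in the worst case. Otherwise, as for lognormal inputs, the worst-case excess error from $m$ samples is of order $m^{-1/2}$, and a procedure that ignores order attains it. For some input densities, every procedure that attains this rate must use orders larger than $m$. Leaving one parameter of the input distribution unknown can make the rate logarithmic at best.

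## 1 Introduction

Consider fitting a polynomial to $m$ noisy observations. Some polynomial of order $m$ passes through all of them, and it usually predicts badly. The accepted remedy is to keep the order well below $m$ and to let it grow slowly. One then expects to approach the least possible error, but at no guaranteed rate.

Buescher and Kumar [1] use this example to motivate learning with a simple empirical cover. Their theorem, however, assumes uniformly bounded hypotheses, and the only bounded polynomials on the line are constants. We therefore ask: *how many samples does it take to learn the class of all polynomials, and what order should the learner select?*

We keep the absolute error of [1], with real inputs and bounded labels. Suppose that the input distribution $\mu$ is known, has no atoms, and has all moments finite. Our main result is that the best worst-case excess error is either constant in $m$ or of order $m^{-1/2}$. The second case occurs exactly when the polynomials are not dense in $L_1(\mu)$. Gaussian inputs belong to the first case. With lognormal inputs, all polynomials together can be learned at the same rate as the constants.

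We then examine the densities proportional to $e^{-|x|^\alpha}$, with $1/2\le\alpha<1$. Put $\tau=\alpha/(1-\alpha)$. For $m\le e^\tau$, the polynomials are as hard to learn as a class of dimension $\tau$. Yet the rate $m^{-1/2}$ requires an order of at least a constant times $m^{\tau/4}$. When $\alpha>4/5$, the proper order eventually exceeds the number of observations.

Section 2 fixes the definitions. Section 3 reviews earlier work and shows that some knowledge of the input distribution is necessary. Section 4 gives the procedure and the main results. The proofs are in the Appendix.

## 2 Learning

A labeled sample $s(m)=[(x_1,y_1),\dots,(x_m,y_m)]$ is drawn independently from an unknown member $P$ of a known family $\mathcal P$.

**Assumption 2.1.** *The inputs are real and have finite moments of every order. The labels lie in $[-1,1]$.*

Let $\mathcal H^k$ be the real polynomials of order (degree) at most $k$, and let $\mathcal H=\bigcup_k\mathcal H^k$. As in [1],
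$$\mathrm{err}(P,h)=E_P|h(x)-y|,\qquad \mathrm{opt}(P,\mathcal H)=\inf_{h\in\mathcal H}\mathrm{err}(P,h).$$
The *excess error* of $h$ is $\mathrm{exc}(P,h)=\mathrm{err}(P,h)-\mathrm{opt}(P,\mathcal H)$. We do not assume that the labels come from a polynomial.

A *learner* is a measurable map $g$ from labeled samples to $\mathcal H$. It learns *nonuniformly* if $\mathrm{exc}(P,g[s(m)])\to0$ in probability for each $P\in\mathcal P$. Uniform learning is measured as follows.

**Definition 2.1.** The *minimax excess error* is
$$\mathrm{risk}_m(\mathcal P)=\inf_g\sup_{P\in\mathcal P}E\,\mathrm{exc}(P,g[s(m)]).$$

The learner that always returns zero shows that $\mathrm{risk}_m(\mathcal P)\le1$.

For an input distribution $\mu$, let $\mathcal P_\mu$ be the set of all distributions on $\mathbb R\times[-1,1]$ with first marginal $\mu$. We write $\|h\|=\int|h|\,d\mu$. The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ denote positive constants that depend only on $\alpha$. Their values may change from line to line.

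## 3 The Problem of Order Selection

The usual methods limit the order in advance [2], compare orders through an empirical cover [1], or penalize an estimate of each model's complexity [3], [4]. Their guarantees are relative to the best hypothesis of some finite complexity. They leave open how large that complexity must be to come near $\mathrm{opt}(P,\mathcal H)$.

Unbounded hypotheses are commonly handled by truncating the fitted function [5]. The result is then no longer a polynomial. This distinction matters already for linear regression [6].

If upper bounds on the moments are known, nonuniform learning of $\mathcal H$ is routine. List the polynomials with rational coefficients and bound the variance of each loss. Then minimize the empirical error over an initial segment that grows slowly enough for Chebyshev's inequality to apply. Mere finiteness of the moments does not suffice.

**Proposition 3.1.** *No learner nonuniformly learns $\mathcal H$ over all distributions satisfying Assumption 2.1. This is so even if the labels are known to be $y=\max(0,1-|x|)$.*

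**Proof:** See the Appendix. The argument iterates the device of Bahadur and Savage [7] of hiding a small mass far away.

We therefore suppose that $\mu$ is known. For 0/1-valued hypotheses, Benedek and Itai [8] showed that uniform learnability is then equivalent to total boundedness in $L_1(\mu)$. That criterion does not explain our results, since a ball in the infinite-dimensional space $\mathcal H$ is never totally bounded. Dudley et al. [9] showed that knowing the input distribution can affect learnability. Information about that distribution has also been used to select polynomial order [10], [11].

Our analytic tools come from the moment problem and weighted approximation. It is classical that, when polynomials are not dense, they obey growth bounds that do not depend on their order. This goes back to M. Riesz, Krein, and Mergelyan; see [12], [13]. Bun and Steinke [14] used such bounds to show that the polynomial regression method of [15] cannot learn halfspaces under heavy-tailed inputs. We show that the same rigidity makes the polynomials themselves uniformly learnable. We know of no earlier determination of the minimax excess error for this class.

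## 4 Learning with a Known Input Distribution

We begin with a measure of complexity that belongs to the input distribution.

**Definition 4.1.** $D(\mu)$ is the least $D\ge1$ such that
$$|p(z)|\le e^{D(1+|z|)}\|p\|\qquad\text{for all }p\in\mathcal H,\ z\in\mathbb C.$$
If there is no such number, then $D(\mu)=\infty$.

The next lemma is a form of the classical growth bound. A short proof is included in the Appendix.

**Lemma 4.1.** *Let $\mu$ have no atoms and all moments finite. If $\mathcal H$ is not dense in $L_1(\mu)$, then $D(\mu)<\infty$. If $\mu$ has a density $w$, then $D(\mu)\le\max(1,J)$, where $J$ is Krein's integral*
$$J=\int\frac{\ln^+(1/w(t))}{1+t^2}\,dt .$$

### 4.1 The general case

Let $[u]$ denote $u$ clipped to $[-1,1]$, and put $\varphi(u,y)=|u-y|-|u|$. Then
$$\mathrm{err}(P,h)=\|h\|+E_P\,\varphi(h(x),y).\tag{4.1}$$
For $|y|\le1$, the function $\varphi(\cdot,y)$ is bounded by $1$, is $2$-Lipschitz, and satisfies $\varphi(u,y)=\varphi([u],y)$. Thus the unbounded part of the error is known, and the unknown part depends only on the clipped hypothesis. We estimate only the latter, as the orthogonal series estimator does for squared error.

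**Procedure 4.1.** *Learning without selecting an order.*

1. For each polynomial $h$ with rational coefficients, form
$$\hat e(h)=\|h\|+\frac1m\sum_{i=1}^m\varphi(h(x_i),y_i).$$
2. Return the first such $h$, in a fixed enumeration, with $\hat e(h)\le\inf\hat e+1/m$.

Among polynomials with the same clipped values on the sample, the procedure prefers one of nearly least norm. In effect it searches a simple empirical cover in which norm, rather than order, decides what is simple. The returned hypothesis is not clipped.

**Theorem 4.1.** *Let $\mu$ have no atoms and all moments finite.*

*(a) If $\mathcal H$ is dense in $L_1(\mu)$, then $\mathrm{risk}_m(\mathcal P_\mu)=1$ for every $m$.*

*(b) Otherwise $D(\mu)<\infty$ and, for every $m\ge1$,*
$$\frac1{\sqrt{32m}}\le\mathrm{risk}_m(\mathcal P_\mu)\le C\sqrt{\frac{D(\mu)\,(1+E_\mu x^2)}{m}}.$$
*Procedure 4.1 satisfies this upper bound whenever $D(\mu)<\infty$.*

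**Proof:** See the Appendix.

Polynomials are dense whenever $\mu$ has an exponential moment, so uniform, Gaussian, and Laplace inputs fall under (a). The standard lognormal distribution falls under (b), because the bounded function $\sin(2\pi\ln x)$ is orthogonal to every polynomial, as Stieltjes observed. So does every density with finite moments and $J<\infty$.

### 4.2 The case of stretched exponential inputs

For $1/2\le\alpha<1$, let $\mu_\alpha$ have density $e^{-|x|^\alpha}/Z$, where $Z=2\Gamma(1+1/\alpha)\in[2,4]$. Recall that $\tau=\alpha/(1-\alpha)\ge1$. Krein's integral is of order $\tau$, and the next theorem shows that it plays the part of a dimension.

**Theorem 4.2.** *Let $1/2\le\alpha<1$. For $1\le m\le e^\tau$,*
$$c\min\bigl(1,\sqrt{\tau/m}\bigr)\le\mathrm{risk}_m(\mathcal P_{\mu_\alpha})\le C\min\bigl(1,\sqrt{\tau/m}\bigr).$$
*The upper bound holds for all $m$.*

**Proof:** See the Appendix.

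One might infer that polynomials of low order suffice. They do not.

**Theorem 4.3.** *Let $1/2\le\alpha<1$.*

*(a) For every $P\in\mathcal P_{\mu_\alpha}$ and every $k\ge1$,*
$$\mathrm{opt}(P,\mathcal H^k)-\mathrm{opt}(P,\mathcal H)\le C_\alpha k^{-1/(13\tau)}.$$

*(b) There is a $P^\circ\in\mathcal P_{\mu_\alpha}$ such that, for every $k\ge1$,*
$$\mathrm{opt}(P^\circ,\mathcal H^k)-\mathrm{opt}(P^\circ,\mathcal H)\ge c_\alpha k^{-2/\tau}.$$

**Proof:** See the Appendix.

By (a) and the proof of Theorem 4.1, Procedure 4.1 keeps the rate $m^{-1/2}$ when restricted to order $\lceil m^{13\tau/2}\rceil$.

Conversely, suppose a learner has expected excess error $O(m^{-1/2})$ under $P^\circ$. By (b) and Markov's inequality, for large $m$ its output has order at least a constant times $m^{\tau/4}$, with probability at least $1/2$. A learner that keeps the order at most $m$ has excess error at least $c_\alpha m^{-2/\tau}$. This last exponent tends to zero as $\alpha\uparrow1$, although the optimal exponent remains $1/2$.

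Finally, we show how much depends on knowing $\mu$. Let $\mu_\alpha'$ have density $e^{-|x|^\alpha/2}/Z'$, and put $\nu_\theta=(1-\theta)\mu_\alpha+\theta\mu_\alpha'$.

**Theorem 4.4.** *Let $1/2\le\alpha<1$. For all sufficiently large $m$,*
$$\sup_{0\le\theta\le1/2}\mathrm{risk}_m(\mathcal P_{\nu_\theta})\le\frac{C_\alpha}{\sqrt m},\qquad
\mathrm{risk}_m\Bigl(\bigcup_{0\le\theta\le1/2}\mathcal P_{\nu_\theta}\Bigr)\ge\frac{c_\alpha}{(\ln m)^{2/\tau}}.$$

**Proof:** See the Appendix.

Thus a small excess error $\epsilon$ takes $O(\epsilon^{-2})$ samples if the single number $\theta$ is known. It takes at least $\exp(c_\alpha\epsilon^{-\tau/2})$ samples if $\theta$ is unknown.

## 5 Concluding Remarks

For bounded labels and a known atomless input distribution on the line with finite moments, uniform learning of polynomials is either impossible or possible at the parametric rate. In the second case, the order of a polynomial can be a poor guide to its tendency to overfit.

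Two matters remain open. First, Theorem 4.3 determines the exponent of the required order only up to an absolute factor. Second, the criterion of Theorem 4.1 is special to one variable. With independent Gaussian and lognormal coordinates, the polynomials are not dense, but labels that depend on the Gaussian coordinate alone prevent uniform learning. We do not know which rates can occur in several variables.

## Appendix

### A.1 Proof of Proposition 3.1

The labels are fixed, so we identify $P$ with its input distribution. Suppose that $g$ learns nonuniformly. Let $\lambda_0$ be uniform on $[-1,1]$, and put $m_0=0$. We construct
$$\lambda_j=\Bigl(1-\sum_{l\le j}\epsilon_l\Bigr)\lambda_0+\sum_{l\le j}\epsilon_l\delta_{t_l}$$
inductively, keeping $\sum_l\epsilon_l\le1/10$.

The measure $\lambda_{j-1}$ has compact support, so $\mathrm{opt}(\lambda_{j-1},\mathcal H)=0$ by Weierstrass's theorem. Also $\mathrm{opt}(\lambda_{j-1},\mathcal H^j)>0$, since $1-|x|$ is not a polynomial on $[-1,1]$. Hence, at some sample size $m_j>m_{j-1}$, the output $h$ has order greater than $j$ with probability at least $0.9$ under $\lambda_{j-1}$.

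For each such $h$, we have $t^{-j}|h(t)|\to\infty$ as $t\to\infty$. Choose $t_j\ge2^j$ so large that $\epsilon_j:=t_j^{-j}$ is at most $2^{-j}/(10m_j)$, and that $\epsilon_j|h(t_j)|\ge j$ with probability at least $0.8$.

The limit $\lambda$ has all moments finite, because $t_j^{k-j}\le2^{-j}$ for $j>k$. The total variation distance between $\lambda^{m_j}$ and $\lambda_{j-1}^{m_j}$ is at most $m_j\sum_{l\ge j}\epsilon_l\le0.1$. The label at $t_j$ is zero. So, under $\lambda$, the error at sample size $m_j$ is at least $j$ with probability at least $0.7$. Since $\mathrm{opt}(\lambda,\mathcal H)\le1$, this is a contradiction. $\square$

### A.2 Proof of Lemma 4.1

Take $p\ne0$ and $z\in\mathbb C$, and put $x=\mathrm{Re}\,z$. Form $\tilde p$ by replacing each zero of $p$ in the upper half-plane with its conjugate. Then $|\tilde p|=|p|$ on $\mathbb R$. For $v\ge\max(1,|\mathrm{Im}\,z|)$, comparing linear factors and applying Poisson's formula gives
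$$\ln|p(z)|\le\ln|\tilde p(x+\mathrm iv)|=\int K(t)\ln|p(t)|\,dt,\qquad K(t)=\frac{v}{\pi((t-x)^2+v^2)}.$$

If $\mu$ has density $w$, write $\ln|p|=\ln(|p|w)+\ln(1/w)$. Jensen's inequality and $K\le1$ yield
$$|p(z)|\le\|p\|\exp\int K(t)\ln^+(1/w(t))\,dt.\tag{A.1}$$
Now take $v=1+|z|$. Then $1+t^2\le2((t-x)^2+v^2)$, so $K(t)\le v/(1+t^2)$. This proves $D(\mu)\le\max(1,J)$.

Suppose instead only that $\mathcal H$ is not dense. By the Hahn–Banach theorem, some nonzero real $\phi\in L_\infty(\mu)$ with $|\phi|\le1$ is orthogonal to all polynomials. Put
$$\Psi(\zeta)=\int\frac{\phi(t)}{t-\zeta}\,d\mu(t).$$
Since $(\tilde p(t)-\tilde p(\zeta))/(t-\zeta)$ is a polynomial in $t$,
$$\tilde p(\zeta)\Psi(\zeta)=\int\frac{\tilde p(t)\phi(t)}{t-\zeta}\,d\mu(t).$$
Hence $|\tilde p(t+\mathrm i)|\,|\Psi(t+\mathrm i)|\le\|p\|$ for real $t$.

On $\mathrm{Im}\,\zeta\ge1$, the function $\Psi$ is analytic and bounded by $1$. By Stieltjes inversion, it is not identically zero. A nonzero bounded analytic function on a half-plane has a finite logarithmic integral [16, Ch. II], so
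$$J'=\int\frac{\ln(1/|\Psi(t+\mathrm i)|)}{1+t^2}\,dt<\infty.$$
Poisson's formula for $\tilde p(\cdot+\mathrm i)$, again with $v=1+|z|$, gives
$$\ln|p(z)|\le\ln|\tilde p(x+\mathrm i(v+1))|\le\ln\|p\|+vJ'.\qquad\square$$

### A.3 Proof of Theorem 4.1

*The upper bound.* Let $D=D(\mu)<\infty$, and let $\mathcal B$ be the set of rational polynomials with $\|p\|\le3$. Both $\mathrm{err}(P,p)$ and $\hat e(p)$ are at least $\|p\|-1$, and both are at most $1$ at $p=0$. So the output lies in $\mathcal B$, and the optimum is the infimum over $\mathcal B$.

Put $\chi_p(x,y)=\varphi([p(x)],y)-\varphi(0,y)$. By (4.1), the excess error is at most
$$\frac1m+2\sup_{p\in\mathcal B}\Bigl|\frac1m\sum_i\chi_p(x_i,y_i)-E_P\chi_p\Bigr|.$$
The function $\chi_p$ is a $2$-Lipschitz function of $[p(x)]$ that vanishes at zero. By symmetrization and contraction [17, Chs. 4 and 6], the expected excess error is therefore at most
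$$\frac1m+\frac Cm\,E\sup_{p\in\mathcal B}\Bigl|\sum_i\sigma_i[p(x_i)]\Bigr|,\tag{A.2}$$
where the $\sigma_i$ are independent fair signs.

Split the line into $S_0=[-1,1]$ and $S_j=\{2^{j-1}<|x|\le2^j\}$ for $j\ge1$. On the circle $|z|=2^{j+1}$, each $p\in\mathcal B$ is bounded by $3\exp(3D2^j)$. By Cauchy's estimates, the first $n$ terms of its Taylor series approximate it on $S_j$ to within $6\exp(3D2^j)2^{-n}$. For $0<\epsilon\le1$, accuracy $\epsilon/2$ is thus reached with
$$n\le C\bigl(D2^j+\ln(2/\epsilon)\bigr),$$
whatever the order of $p$.

Clipped polynomials of order less than $n$ have pseudo-dimension at most $n$. In $L_2$ of any probability measure, they therefore have an $(\epsilon/2)$-cover of size at most $\exp(Cn\ln(2/\epsilon))$ [18]. So, in $L_2$ of any probability measure on $S_j$, the covering numbers of $\{[p]:p\in\mathcal B\}$ satisfy
$$\ln N(\epsilon)\le C\bigl(D2^j+\ln(2/\epsilon)\bigr)\ln(2/\epsilon).$$

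Condition on the inputs, and let $m_j$ of them lie in $S_j$. Dudley's entropy bound [17, Ch. 11] gives
$$E_\sigma\sup_{p\in\mathcal B}\Bigl|\sum_{x_i\in S_j}\sigma_i[p(x_i)]\Bigr|\le C\sqrt{m_j}\int_0^1\sqrt{\ln 2N(\epsilon)}\,d\epsilon\le C\sqrt{m_jD2^j}.$$
Now $E\sqrt{m_j}\le\sqrt{m\mu(S_j)}$. By the Cauchy–Schwarz inequality,
$$\sum_j\sqrt{2^j\mu(S_j)}\le\Bigl(2\sum_j4^j\mu(S_j)\Bigr)^{1/2}\le C\sqrt{1+E_\mu x^2}.$$
Substituting in (A.2) proves the upper bound.

*The lower bounds.* We use a version of Assouad's argument [19].

**Lemma A.1.** *Let $F_1,\dots,F_d\ge0$ satisfy $\sum_jF_j=1$ and $\int F_j\,d\mu\le\omega$. Suppose that each $h_\sigma=\sum_j\sigma_jF_j$, for $\sigma\in\{\pm1\}^d$, has $L_1(\mu)$ distance at most $\epsilon$ from $\mathcal H$. Then, for $0<\gamma\le1$,*
$$\mathrm{risk}_m(\mathcal P_\mu)\ge\gamma\Bigl(\int\sum_jF_j^2\,d\mu-\gamma\sqrt{2m\omega}\Bigr)-\epsilon.$$

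**Proof:** Under $P_\sigma$, let $y=\pm1$ have conditional mean $\gamma h_\sigma(x)$. For such labels $|u-y|\ge1-y[u]$, with equality when $|u|\le1$. Hence
$$\mathrm{exc}(P_\sigma,p)\ge\gamma\int h_\sigma^2\,d\mu-\gamma\int h_\sigma[p]\,d\mu-\epsilon.\tag{A.3}$$

Flipping $\sigma_j$ exchanges the conditional means $\gamma(a\pm F_j)$, where $|a|\le1-F_j$. Where $F_j>0$, the squared Hellinger distance between the two label distributions is at most
$$\frac{\gamma^2F_j^2}{1+\gamma a}+\frac{\gamma^2F_j^2}{1-\gamma a}\le2\gamma^2F_j.$$
Elsewhere it is zero. The two sample distributions are thus within $\gamma\sqrt{2m\omega}$ in total variation.

Choose $\sigma$ uniformly at random, and let $p$ be the learner's output. It follows that
$$E\Bigl(\sigma_j\int F_j[p]\,d\mu\Bigr)\le\gamma\sqrt{2m\omega}\int F_j\,d\mu.$$
Sum over $j$, and use $Eh_\sigma^2=\sum_jF_j^2$ in (A.3). $\square$

For (a), take the indicators of a partition into $d$ sets of mass $1/d$, with $\gamma=1$ and $\epsilon=0$, and let $d\to\infty$. For the lower bound in (b), take $d=1$, $F_1=1$, and $\gamma=1/\sqrt{8m}$. Finiteness of $D(\mu)$ in (b) is Lemma 4.1. $\square$

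### A.4 Proof of Theorem 4.2

Here $J=\pi\ln Z+\pi/\cos(\pi\alpha/2)\le C\tau$, and the second moment is at most $C$. The upper bound follows from Lemma 4.1 and Theorem 4.1.

We shall twice use a canonical product. For $0<a\le1$, let
$$t_j=(j/a)^{1/\alpha},\qquad\Pi_k(x)=\prod_{j\le k}(1-\mathrm ix/t_j),\qquad\Pi=\lim_k\Pi_k.$$
Put $\kappa=\pi/(2\sin(\pi\alpha/2))$, which lies in $[\pi/2,\pi/\sqrt2]$. The function $u\mapsto\frac12\ln(1+x^2(a/u)^{2/\alpha})$ is nonincreasing. Its integral over $(0,\infty)$ is $a\kappa|x|^\alpha$, and its integral over $(0,1)$ is at most $\ln(1+|x|)+a\kappa$. Comparing the sum with the integral gives
$$a\kappa|x|^\alpha-\ln(1+|x|)-a\kappa\le\ln|\Pi(x)|\le a\kappa|x|^\alpha.\tag{A.4}$$

Take $a=1/5$, so that $|\Pi(x)|\le e^{|x|^\alpha/2}$, and let $j_0=\lceil e^\tau\rceil$. Then
$$\sum_{j\ge j_0}\frac1{t_j}\ge\frac{\tau}{25}j_0^{-1/\tau}>\frac\tau{140},\qquad\sum_{j\ge j_0}\frac1{t_j^2}\le e^{-\tau}.$$
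Any real $\xi$ with $|\xi|\le\tau/140$ is therefore a finite sum of numbers $\xi_j$, with $j\ge j_0$ and $|\xi_j|\le1/t_j$. Replacing one factor at a time shows that
$$\Bigl|e^{\mathrm i\xi x}-\prod_j(1+\mathrm i\xi_jx)\Bigr|\le\tfrac12x^2e^{-\tau}e^{|x|^\alpha/2}.$$
So $e^{\mathrm i\xi x}$ is within $Ce^{-\tau}$ of a complex polynomial in $L_1(\mu_\alpha)$.

Let $d=\lceil\tau/140\rceil$, and take the Fejér kernels
$$F_j(x)=\Bigl(\frac{\sin(du/2)}{d\sin(u/2)}\Bigr)^2,\qquad u=x-\frac{2\pi j}d,\quad j=1,\dots,d.$$
They sum to $1$. At each point one of them is at least $4/\pi^2$, so $\sum_jF_j^2\ge1/7$. The $2\pi$-periodization of the density is at most $2$, so we may take $\omega=4\pi/d$.

Each $h_\sigma$ is a trigonometric polynomial of degree less than $d$, with coefficients of modulus at most $1$. Approximating each term and taking real parts allows $\epsilon=C\tau e^{-\tau}$.

Apply Lemma A.1 with $\gamma=c\min(1,\sqrt{\tau/m})$, where $c$ is small enough that $\gamma\sqrt{2m\omega}\le1/14$. We obtain
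$$\mathrm{risk}_m(\mathcal P_{\mu_\alpha})\ge\gamma/14-C\tau e^{-\tau}.$$
If $m\le e^\tau$, then $\gamma\ge ce^{-\tau/2}$. This proves the claim once $\tau$ exceeds an absolute constant. For smaller $\tau$, the bound $1/\sqrt{32m}$ suffices. $\square$

### A.5 Proof of Theorem 4.3

*Part (a).* It is enough to compete with each $p$ satisfying $\|p\|\le2$. We first dilate $p$ and then reduce its order.

Use (A.1) with $v=1$ and $|t|^\alpha\le|x|^\alpha+|t-x|^\alpha$. Together with Cauchy's estimate, this gives
$$|p(x)|+|p'(x)|\le C_\alpha e^{|x|^\alpha}.$$
For $0<\eta\le1/4$, put $f(x)=p(\lambda x)$, where $\lambda^\alpha=1-2\eta$. Then
$$\|f\|\le\|p\|/\lambda,\qquad|f(x)-p(x)|\le C_\alpha\eta|x|e^{|x|^\alpha},\qquad|f(x)|\le C_\alpha e^{(1-2\eta)|x|^\alpha}.$$
Since $|\varphi(f,y)-\varphi(p,y)|\le2|f-p|^{1/2}$, equation (4.1) gives
$$\mathrm{err}(P,f)\le\mathrm{err}(P,p)+C_\alpha\sqrt\eta.\tag{A.5}$$

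Take the product of Section A.4 with $a\kappa=1-\eta$, and put $F=f/\Pi$ and $\rho=\Pi_k/\Pi$. On the real line,
$$|\rho|\le1,\qquad|1-\rho(x)|\le\delta|x|,\qquad\text{where }\delta=\sum_{j>k}1/t_j\le\tau k^{-1/\tau}.$$

Let $\|\cdot\|_2$ be the Lebesgue $L_2$ norm, and let $H^2$ be the Hardy space of the upper half-plane. The function $F$ lies in $H^2$, since it is the $L_2$ limit of the functions $f/\Pi_n$, which lie in $H^2$ for large $n$. With the finite Blaschke product $\Theta=\overline{\Pi_k}/\Pi_k$, we have the orthogonal decomposition
$$L_2=\overline{H^2}\ \oplus\ \{q/\Pi_k:\deg q<k\}\ \oplus\ \Theta H^2.$$
Indeed, the middle space is spanned by the reproducing kernels at the $k$ zeros of $\Theta$.

The isometry $G\mapsto\Theta\overline G$ exchanges the two outer summands. Because $f$ is real, it fixes
$$G=\bar\rho F=f\,\overline{\Pi_k}/|\Pi|^2.$$
The two outer components of this $G$ thus have equal norm. That norm is at most $\|G-F\|_2$, because $F\in H^2$. Let $q/\Pi_k$ be the middle component. Then
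$$\Bigl\|\frac{f-q}\Pi\Bigr\|_2\le\|(1-|\rho|^2)F\|_2+\Bigl\|G-\frac q{\Pi_k}\Bigr\|_2\le4\|(1-\rho)F\|_2\le4\delta\|xF\|_2.$$

By (A.4),
$$|xF(x)|\le C_\alpha(1+|x|)^2e^{-\eta|x|^\alpha},\qquad|\Pi(x)|e^{-|x|^\alpha}\le e^{-\eta|x|^\alpha}.$$
The Cauchy–Schwarz inequality now gives
$$\|f-\mathrm{Re}\,q\|\le C_\alpha\,\delta\,\eta^{-5/(2\alpha)}\eta^{-1/(2\alpha)}\le C_\alpha k^{-1/\tau}\eta^{-6}.$$
Combine this with (A.5), and take $\eta=\frac14k^{-2/(13\tau)}$.

*Part (b).* We show that, for a suitable labeling, a polynomial that grows too slowly can be improved.

**Lemma A.2.** *There is a $P^\circ\in\mathcal P_{\mu_\alpha}$ with the following property. For all sufficiently large $R$, every polynomial $p$ with*
$$\int_{|x|>R}|p(x)|e^{-|x|^\alpha/2}\,dx\le e^{R^\alpha/8}\tag{A.6}$$
*satisfies $\mathrm{exc}(P^\circ,p)\ge c_\alpha R^{2\alpha-2}$.*

**Proof:** Write $\mu=\mu_\alpha$. Fix $r\ge3$ with $\mu(|x|>r)\le\frac12\mu([-1,1])$, and put
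$$U(p)=\int_{|x|\le1}|p|\,d\mu,\qquad V(p)=\int_{|x|>r}|p|\,d\mu,\qquad\beta=2\inf_{p\ne0}\frac{V(p)}{U(p)}.$$
Taking $p=1$ shows that $\beta\le1$.

We claim that $\beta>0$. Otherwise there are $p_n$ with $\|p_n\|=1$ and $V(p_n)\to0$. By Lemma 4.1 and Montel's theorem, a subsequence converges locally uniformly to an entire function. That function vanishes for real $|x|>r$, and hence everywhere. But then $\|p_n\|\to0$ along the subsequence, a contradiction.

Choose $p_0$ with $V(p_0)<\beta U(p_0)$. Define $P^\circ$ as follows.

- For $|x|\le1$, the label is $\pm1$ with mean $\beta\,\mathrm{sign}\,p_0(x)$.
- For $1<|x|\le r$, the label is a fair sign.
- For $|x|>r$, the label is zero.

Then
$$\mathrm{err}(P^\circ,p)=\int_{|x|\le r}\max(1,|p|)\,d\mu+V(p)-\beta\int_{|x|\le1}[p]\,\mathrm{sign}\,p_0\,d\mu.\tag{A.7}$$
A small positive multiple of $p_0$ does better than zero, so $2c_0:=\mathrm{exc}(P^\circ,0)>0$. Since $\beta U\le2V$, equation (A.7) gives $\mathrm{err}(P^\circ,p)\ge\mathrm{err}(P^\circ,0)-V(p)$. Thus either $\mathrm{exc}(P^\circ,p)\ge c_0$, and we are done, or $V(p)\ge c_0$.

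Let $N$ be the largest odd integer not exceeding $\alpha R^\alpha/8$. With $T_N$ the Chebyshev polynomial, define the polynomial
$$B(x)=\Bigl(\frac{T_N(x/R)}{Nx/R}\Bigr)^2,\qquad\text{so that}\qquad B(R\sin\vartheta)=\Bigl(\frac{\sin N\vartheta}{N\sin\vartheta}\Bigr)^2.$$
The last expression decreases from $1$ to $0$ on $[0,\pi/N]$ and is at most $1/4$ on $[\pi/N,\pi/2]$.

Put $b=1-B$. For fixed $x\neq0$, we have $b(x)\sim(Nx/R)^2/3$ as $R\to\infty$. Hence, for large $R$,
$$0\le b\le b(1)\ \text{ for }|x|\le1,\qquad b(r)\le b\le1\ \text{ for }r\le|x|\le R.$$
For $|x|\ge R$, the inequality $\ln2u\le u^\alpha/\alpha$, valid for $u\ge1$, gives
$$B(x)\le(2|x|/R)^{2N}\le e^{|x|^\alpha/4}.$$

Now replace $p$ by $pB$ in (A.7). The first term does not increase. By (A.6), the second becomes at most $(1-b(r))V(p)+e^{-R^\alpha/8}$. The third changes by at most $\beta b(1)U(p)\le2b(1)V(p)$. Therefore, for large $R$,
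$$\mathrm{exc}(P^\circ,p)\ge\mathrm{err}(P^\circ,p)-\mathrm{err}(P^\circ,pB)\ge(b(r)-2b(1))c_0-e^{-R^\alpha/8}\ge c_\alpha R^{2\alpha-2}.\qquad\square$$

It remains to verify (A.6) for $p\in\mathcal H^k$. We may assume that $\|p\|\le2$, since otherwise $p$ does worse than zero. What follows is a crude restricted range inequality (see [13]).

Put $\ell=k^{1/\alpha}$, so that $\int_{-\ell}^{\ell}|p|\,dx\le2Ze^k$. Expand $p(\ell u)$ in Legendre polynomials $L_j(u)$. The $j$th coefficient has modulus at most $(2j+1)Ze^k$, and $|L_j(u)|\le(2|u|)^j$ for $|u|\ge1$. Hence, for $|x|\ge\ell$,
$$|p(x)|\le Z(k+1)^2e^k(2|x|/\ell)^k\le Z(8e|x|/\ell)^k.$$

Choose $A\ge1$ so that $\ln(8eu)\le u^\alpha/4$ for $u\ge A$, and let $R=A\ell$. Then $|p(x)|\le Ze^{|x|^\alpha/4}$ for $|x|\ge R$, so (A.6) holds for large $k$. Lemma A.2 gives $\mathrm{exc}(P^\circ,p)\ge c_\alpha k^{-2/\tau}$. Smaller values of $k$ follow by monotonicity, after decreasing $c_\alpha$. $\square$

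### A.6 Proof of Theorem 4.4

The density of $\nu_\theta$ is at least half that of $\mu_\alpha$. So Krein's integral is bounded uniformly in $\theta$, as is the second moment. The first inequality follows from Lemma 4.1 and Theorem 4.1.

For the second, let $P'$ draw from $P^\circ$ with probability $1-1/m$. Otherwise let it draw $x$ from $\mu_\alpha'$ and set $y=0$. For $m\ge2$, both $P^\circ$ and $P'$ belong to the family, and $(P')^m\ge\frac14(P^\circ)^m$.

Let $h$ be a learner's output. We may assume that its expected excess error under $P'$ is at most $1$, so its expected error is at most $2$. Since $\mathrm{err}(P',h)\ge\frac1m\int|h|\,d\mu_\alpha'$, the expectation of $\int|h|\,d\mu'_\alpha$ under $(P^\circ)^m$ is at most $8m$. Thus, with probability at least $1/2$ under $(P^\circ)^m$,
$$\int|h(x)|e^{-|x|^\alpha/2}\,dx\le16mZ'.$$
This implies (A.6) with $R^\alpha=8\ln(16mZ')$. By Lemma A.2, the expected excess error under $P^\circ$ is at least $c_\alpha(\ln m)^{-2/\tau}$ for large $m$. $\square$
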